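# The Exact Worst-Case Error of Checkpoint Merging and EMA in Strongly Convex SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exponential Moving Average (EMA) is the default way to merge the checkpoints of a training run. For SGD on non-smooth strongly convex objectives, Liu et al. (2024) bounded the error of EMA with rate $\gamma$ after $N$ steps. Their bound contains a residual $1-\gamma$ that does not vanish with $N$. We determine the worst-case error itself. For all merging coefficients that grow at least quadratically and every $N\ge100$, it is given exactly by a scalar recursion and is attained without noise. This has two consequences. **(a) The error of EMA.** For fixed $\gamma\ge1/2$ we obtain it up to a term exponentially small in $N$. We also obtain sharp leading constants uniformly in $\gamma$, and for all nondecreasing coefficients. **(b) The price of EMA.** The best rate has error $\frac{G^2}{\beta N}(\frac14\log\log\log N+\kappa+o(1))$ for an explicit constant $\kappa$. No convex combination of final EMAs improves the leading term, whereas a signed combination of two has error $O(1/N)$.

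## 1 Introduction

Diffusion and consistency models are usually evaluated at an EMA of their training iterates. Liu et al. (2024) proposed searching over more general linear combinations of checkpoints. They supported the proposal with an upper bound on the error of EMA, and with a proof that certain combinations of EMA checkpoints are not EMAs. These results leave open how large the error of EMA is, how its rate should be chosen, and how much it loses against other merging rules.

We answer these questions under the same assumptions and step sizes. The main step is an exact finite-horizon formula for the worst-case error of a large class of prescribed averages. EMA belongs to this class after its early coefficients are trimmed, and we estimate the effect of the trimming from both sides.

**Organization.** Sec. 2 reviews earlier work. Sec. 3.1 states the exact formula and the resulting error of EMA. Sec. 3.2 quantifies the suboptimality of EMA, and Sec. 4 discusses limitations. All proofs are in App. A.

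## 2 Background and Related Work

**Last Iterate.** For strongly convex non-smooth SGD, the last iterate has error $O(\log N/N)$ (Shamir & Zhang, 2013), and this order is tight (Harvey et al., 2019). De Feo (2026) lowered the leading constant in the upper bound from $17$ to $1$. Exact last-iterate errors are known for convex Lipschitz objectives (Zamani & Glineur, 2025) and smooth convex ones (Grimmer & Shen, 2026).

**Weight Averaging.** Uniform averaging also loses a logarithm (Rakhlin et al., 2012). Suffix and polynomial averages attain $O(1/N)$ (Rakhlin et al., 2012; Lacoste-Julien et al., 2012; Shamir & Zhang, 2013). The closest work is that of Zhu, Zhang & Xia (2026). For the deterministic method, they show that the best average has asymptotic constant $\pi^2/8$ and that quadratic weights have asymptotic constant $\frac98\log3$.

**EMA.** Block et al. (2023) show that certain empirically successful EMA parameters are suboptimal for convex optimization. Li & Gu (2025) analyze EMA in linear regression. Karras et al. (2024) synthesize averaging profiles from linear combinations of stored moving averages.

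**Borrowed Techniques.** Our upper bound uses the moving reference points of Zamani & Glineur (2025). Like the certificate of Zhu et al. (2026), it has rank two and retains the quadratic contribution of the average. Our hard functions are triangular maxima of linear functions, as in those two papers and Harvey et al. (2019). The new ingredient is a recursion that makes the two bounds coincide at finite $N$, together with a proof of the sign conditions it needs.

## 3 Theoretical Analysis of Checkpoint Merging

### 3.1 Exact Convergence Analysis

**Analysis Framework.** Let $f:\mathbb R^d\to\mathbb R$ be $\beta$-strongly convex, with minimizer $\theta^*$ over a closed convex set $\mathcal X$, possibly $\mathbb R^d$. Starting at $\theta_1\in\mathcal X$, SGD computes
$$\theta_{n+1}=\Pi_{\mathcal X}\big(\theta_n-\hat g_n/(\beta n)\big).$$
For $n\le N$, the conditional mean $g_n$ of $\hat g_n$ given the past lies in $\partial f(\theta_n)$, and $\mathbb E\|\hat g_n\|^2\le G^2$. For a probability vector $w=(w_1,\dots,w_N)$ put
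$$\bar\theta^w=\sum_nw_n\theta_n,\qquad \mathcal E(w)=\frac{\beta}{G^2}\sup\mathbb E\big[f(\bar\theta^w)-f(\theta^*)\big].$$
The supremum is over all such instances in all dimensions. An instance is *noiseless* if $\mathcal X=\mathbb R^d$ and each $\hat g_n$ is a deterministic subgradient, whose choice may depend on $n$. Throughout, $N\ge100$, and implied constants are absolute.

EMA has coefficients $w^\gamma_n=(1-\gamma)\gamma^{N-n}/(1-\gamma^N)$. The result we improve is the following.

**Theorem 3.1 (Liu et al., 2024).** *For $N>\lceil-1/\ln\sqrt\gamma\rceil$ and a number $v(\gamma)$ independent of $N$,*
$$\mathcal E(w^\gamma)\le\frac1{\gamma(1-\gamma^{N-1})(N+1)}+\frac{v(\gamma)\gamma^N}{2(1-\gamma^{N-1})}+1-\gamma .$$

Write $B_n=\binom{n-1}2$. Call $w$ *admissible* if $w_1=w_2=0$ and $w_n/B_n$ is nondecreasing for $n\ge3$. Thus $w_{n-1}\le\frac{n-3}{n-1}w_n$ for $n\ge3$. Define
$$W_n=\sum_{j\le n}w_j,\qquad A_n=\sum_{j>n}\frac{w_j}{j-1},\qquad C_{n+1}=W_n+nA_n\qquad(1\le n\le N).$$
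For $\tau\in[N-1,N+1]$, let
$$S_N=\sqrt{w_N/\tau},\qquad S_n=\Big(1-\frac1n\Big)S_{n+1}+\frac{1-W_nC_{n+1}}{nS_{n+1}}\quad(n=N-1,\dots,1).\tag{1}$$

**Theorem 3.2 (Exact error).** *For every admissible $w$,*
$$\mathcal E(w)=\min_{\tau\in[N-1,N+1]}R_\tau,\qquad R_\tau=\sum_{n=1}^{N-1}\frac{2n-1}{2n^2}\big(C_{n+1}^2+S_{n+1}^2-1\big).\tag{2}$$
*A noiseless instance in dimension $N-2$ attains this value. Moreover,*
$$\mathcal E(w)=\frac12\sum_{n=2}^{N-2}\frac{A_n^2}{1-C_{n+1}^2}+O\Big(\frac{w_N\log(e/w_N)}N\Big).\tag{3}$$

For $w_n\propto B_n$, Eq. (3) gives $N\mathcal E(w)\to\frac92\int_0^1\frac{dt}{4-t^2}=\frac98\log3$. This agrees with the deterministic asymptotics of Zhu et al. (2026).

Any nondecreasing $w$ has an admissible part. Set $\tilde w_1=\tilde w_2=0$ and
$$\tilde w_n=B_n\min_{j\ge n}\frac{w_j}{B_j}\quad(n\ge3),\qquad \rho=\sum_n\tilde w_n,\qquad u=\tilde w/\rho.\tag{4}$$
Then $u$ is admissible. Applying Thm. 3.2 to $u$ leads to the next two results.

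**Theorem 3.3 (Nondecreasing coefficients).** *For every nondecreasing $w$,*
$$\mathcal E(w)=\Lambda(w)+O(1/N),\qquad \Lambda(w)=\sum_{n=1}^Nw_n\Big(\frac1{2n}+\frac1{4N}\log\frac N{N-n+1}\Big).$$
*For each $N$, one noiseless instance has normalized error at least $\Lambda(w)-O(1/N)$ for all nondecreasing $w$ simultaneously.*

In particular, the sharp coefficient of $\log N/N$ is $1/4$ for the last iterate and $1/2$ for the uniform average.

**Theorem 3.4 (The error of EMA).** *Let $c=N(1-\gamma)$ and $\varepsilon=Nw^\gamma_1=c\gamma^{N-1}/(1-\gamma^N)\le1$. Let $\rho,u$ be given by (4) for $w=w^\gamma$.*

*(a) For $\gamma\ge1/2$, with $\mathcal E(u)$ given exactly by (2),*
$$N\mathcal E(w^\gamma)=N\rho\,\mathcal E(u)+\tfrac\varepsilon2\log N+O\big(\varepsilon\log(e/\varepsilon)\big).$$

*(b) For every $\gamma\in(0,1)$,*
$$N\mathcal E(w^\gamma)=\tfrac14\log(1+c)+\tfrac\varepsilon2\log N+O(1).$$

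*(c) Along any sequence with $\gamma\to1$ and $c\to\infty$,*
$$N\mathcal E(w^\gamma)=\tfrac14\log c+\kappa+\tfrac\varepsilon2\log N+o(1),$$
*where*
$$\kappa=\frac{\log2}4+\frac14\int_0^\infty\Big(\frac{(1-e^{-s})^2}{s-1+e^{-s}}-\frac1{1+s}\Big)ds .$$

For fixed $\gamma$, the last two terms in (a) are exponentially small in $N$. Part (b) shows that the residual $1-\gamma=c/N$ of Thm. 3.1 should be $\log(1+c)/(4N)$. It also identifies the trade-off in choosing $\gamma$: a short window increases $\log(1+c)$, while a long one leaves too much weight on early iterates.

### 3.2 The Best EMA Rate and the Suboptimality of EMA

**Theorem 3.5.** *Let $\ell=\log\log N$ and $N\to\infty$.*

*(a) We have $\inf_\gamma N\mathcal E(w^\gamma)=\frac14\log\ell+\kappa+o(1)$. The rate $\gamma=1-(\ell+2\log\ell)/N$ attains this value up to $o(1)$. Every sequence of rates that does so satisfies $1-\gamma\sim\ell/N$.*

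*(b) For each $N$ there is one noiseless instance on which every convex combination of the points $\bar\theta^{w^\gamma}$, $\gamma\in(0,1)$, has normalized error at least $(\frac14\log\ell-O(1))/N$.*

*(c) An affine combination of two such points, with one negative coefficient, has normalized worst-case error $O(1/N)$.*

By (b), even a search that chooses the EMA rate after evaluating the objective loses an unbounded factor in the worst case.

## 4 Discussion and Conclusion

We have determined the worst-case error of admissible averages exactly, and that of fixed-rate EMA up to an exponentially small remainder. Thm. 3.5 gives a quantitative counterpart to the empirical finding of Liu et al. (2024) that EMA can be improved. In (c), the negative coefficient multiplies an EMA, while the induced coefficients on the iterates remain nonnegative.

The results concern step sizes $1/(\beta n)$, and the hard instances have dimension growing with $N$. We do not claim that (2) holds outside the admissible class.

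## References

- A. Block, D. Foster, A. Krishnamurthy, M. Simchowitz, C. Zhang. Butterfly effects of SGD noise. arXiv:2310.11428, 2023.
- F. de Feo. Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420, 2026.
- B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
- T. Karras et al. Analyzing and improving the training dynamics of diffusion models. CVPR, 2024.
- S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- X. Li, Q. Gu. Understanding SGD with exponential moving average. arXiv:2502.14123, 2025.
- E. Liu, J. Zhu, Z. Lin, X. Ning, et al. Linear combination of saved checkpoints makes consistency and diffusion models better. arXiv:2404.02241, 2024.
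- A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML, 2013.
- M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. SIAM J. Optim. 35(3), 2025.
- Z. Zhu, Y. Zhang, Y. Xia. Minimax strong duality and sharp convex-hull limits for the projected subgradient method. arXiv:2611.36204, 2026.

## A Proofs of the Theoretical Results

By scaling and translation, assume $\beta=G=1$, $\theta^*=0$ and $f(0)=0$. Then $h=f-\frac12\|\cdot\|^2$ is convex and nonnegative on $\mathcal X$, and $s_n=g_n-\theta_n\in\partial h(\theta_n)$. The iterates are square integrable and $0\le h(\theta_n)\le\langle s_n,\theta_n\rangle$, so all expectations below are finite.

The first lemma is the standard argument behind Thm. 3.1.

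**Lemma A.1.** *If $0\le\alpha_1\le\dots\le\alpha_M$ and $M\le N$, then $\sum_{n\le M}\alpha_n\mathbb Ef(\theta_n)\le\frac12\sum_{n\le M}\alpha_n/n+\frac12\alpha_M$.*

*Proof.* Let $d_n=\mathbb E\|\theta_n\|^2$. Expanding one step gives
$$2\,\mathbb Ef(\theta_n)\le(n-1)d_n-nd_{n+1}+1/n.$$
The left side is at least $d_n$, so $nd_{n+1}\le1$ by induction. Multiply the display by $\alpha_n$ and sum by parts. ∎

Now fix an admissible $w$ and $\tau\in[N-1,N+1]$. We have $C_{n+1}-C_n=A_n$ and $C_N=C_{N+1}=1$. Hence $\Gamma_n=1-W_nC_{n+1}$ is nonincreasing, with $\Gamma_{N-1}=w_N>0$, and $S_1,\dots,S_N$ are positive. Put $S_{N+1}=0$ and
$$p_n=S_n-S_{n+1},\qquad T_n=S_{n+1}+np_n,\qquad L_n=p_nT_n-A_nW_n.$$
For $n\ge2$, put
$$q_n=(n-1)(p_n-p_{n-1})=T_n-T_{n-1},\qquad \mu_n=p_nq_n-A_nw_n,\qquad D_n=C_n^2+S_n^2-1.$$
Finally, let $k_n=p_n/S_{n+1}$ for $n<N$. Recursion (1) says
$$T_nS_{n+1}+W_nC_{n+1}=1,\tag{5}$$
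which also holds for $n=N$. In particular, $T_n>0$, $\Gamma_n=(1+nk_n)S_{n+1}^2$ for $n<N$, and $k_{N-1}=\frac{\tau-1}{N-1}$.

**Lemma A.2.** *For $2\le n\le N$,*
$$L_n=w_nC_n+q_nS_n=w_nW_n+q_nT_n-(n-1)\mu_n,\tag{6}$$
$$(n-1)L_{n-1}=(n-2)L_n-2(n-1)\mu_n+q_n^2+w_n^2,\tag{7}$$
$$D_{n+1}=n(A_nC_{n+1}-p_nS_{n+1}),\qquad A_n^2+p_n^2=L_n/n+D_{n+1}/n^2,\tag{8}$$
$$D_n=L_n/n+(1-1/n)^2D_{n+1},\tag{9}$$
$$S_n\mu_n=p_nL_n-w_n(p_nC_{n+1}+A_nS_{n+1}).\tag{10}$$
*For $2\le n<N$, with $P_n(k)=\Gamma_nk^2-(A_nW_n+w_nC_{n+1})k-w_nA_n$,*
$$(1+k_n)\mu_n=P_n(k_n),\qquad 1+(n-1)k_{n-1}=\frac{\Gamma_{n-1}}{\Gamma_n}\cdot\frac{1+nk_n}{(1+k_n)^2}.\tag{11}$$
*Furthermore, $R_\tau=\sum_{n=2}^NL_n/(2n)$.*

*Proof.* Subtracting (5) at $n-1$ from (5) at $n$ gives the first form of (6). The second form uses $C_n=W_n+(n-1)A_n$ and $S_n=T_n-(n-1)p_n$. For (7), expand
$$(n-1)L_{n-1}=\big((n-1)p_n-q_n\big)(T_n-q_n)-\big((n-1)A_n+w_n\big)(W_n-w_n)$$
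and use (6).

For (8), substitute $W_n=C_{n+1}-nA_n$ and $T_n=S_{n+1}+np_n$ into (5) and into the definition of $L_n$. Expanding $D_n=(C_{n+1}-A_n)^2+(S_{n+1}+p_n)^2-1$ then gives (9). Summing (9), with $D_{N+1}=0$, gives the formula for $R_\tau$.

Multiplying (6) by $p_n$ gives (10). Dividing (10) by $S_{n+1}$ and using $p_nT_n=k_n\Gamma_n$ gives the first part of (11). The second part follows from $S_n=(1+k_n)S_{n+1}$. ∎

**Lemma A.3.** *Let $N'=N-1/N$. For $2\le n<N$, we have $p_n>0$, $\mu_n\ge0$, $q_n\ge0$ and $k_n\le1/(N'-n)$. For $2\le n\le N$, we have $L_n,D_n\ge0$.*

*Proof.* Suppose $p_j>0$ and $\mu_j\ge0$ for $n\le j<N$. Then $q_j\ge0$, so $p_n\le\dots\le p_{N-1}$. Also $p_N=p_{N-1}/k_{N-1}\ge(1-1/N)p_{N-1}$. Hence $S_{n+1}\ge(N'-n)p_n$. Eqs. (6) and (9), with $L_N=NS_N^2$, give $L_j,D_j\ge0$ for $n\le j\le N$. It therefore suffices to prove $p_n>0$ and $\mu_n\ge0$ by backward induction.

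**Case 1: the index $N-1$.** Write $j=N-1\ge99$, $k=k_j\in[1-1/j,1+1/j]$, $x=w_N$ and $y=w_j$. Admissibility gives $y\le(1-2/j)x\le kx$. Therefore
$$\frac{P_j(k)}{xk}=k-\frac yx-\frac{1-x+y/k}j\ge0.$$

**Case 2: the index $N-2$.** Keep this notation, and let $p=p_j$ and $t=q_j/p\ge0$. From $p^2=k^2x/\tau$ and $\tau=1+jk$ we get
$$0.9\,x/j\le p^2\le1.1\,x/j,\qquad pS_j\le2.1\,x/j.$$
Since $T_{j-1}=\Gamma_{j-1}/S_j\ge T_j/(1+k)$ and $T_j=\tau p/k$, we have $t\le\tau/(1+k)\le0.52j$. Thus $j-1-t\ge0.45j$, and $p_{j-1}=p\frac{j-1-t}{j-1}>0$.

Using $S_j=(1+1/k)p$ in (6) and (7),
$$(j-1)L_{j-1}\ge(j-2)yC_j+2(j-1)yA_j+y^2+p^2t(t-3).$$
Let $\alpha=(j-1)A_{j-1}=(j-1)A_j+y\le1$. Admissibility and $(j-3)(1+1/k)\le2(j-1)$ give
$$(j-1)w_{j-1}\Big(C_j+\frac{A_{j-1}S_j}{p_{j-1}}\Big)\le(j-3)yC_j+2y\alpha\Big(1+\frac t{j-1-t}\Big).$$
By (10), $\mu_{j-1}\ge0$ will follow from
$$y(C_j-y)+p^2t(t-3)-4.5\,yt/j\ge0.\tag{12}$$
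Here $C_j-y=1-x/j-y\ge1-(x+y)/2\ge1/2$.

If $t\ge8$, the last two terms of (12) have a nonnegative sum. If $t<8$, then
$$y\ge yC_j=L_j-tpS_j\ge kx-x/j-17x/j\ge x/2.$$
The last two terms then sum to at least $-\frac94p^2-36y/j\ge-41y/j\ge-y/2$. This proves (12).

**Case 3: from $n$ to $n-1$, for $3\le n\le N-2$.** We know $0<k_n\le1/(N'-n)\le1-2/n$. The map $k\mapsto(1+nk)/(1+k)^2$ is strictly increasing on $[0,1-2/n]$. If $w_n=0$, then $\Gamma_n=\Gamma_{n-1}=1$ and $P_{n-1}(k)=k^2$, so (11) completes the step.

Suppose $w_n>0$. Then $P_n$ has a unique positive root $k^\circ\le k_n$. Increase $S_{n+1}$ to $\sqrt{\Gamma_n/(1+nk^\circ)}$ and recompute the earlier terms by (1). This preserves $D_{n+1}\ge0$ and the identities with index at most $n$. By (11), it does not increase $k_{n-1}$. Since $\{k>0:P_{n-1}(k)\ge0\}$ is a half-line, it suffices to treat this modified sequence, for which $\mu_n=0$.

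Drop the subscript $n$ from $p,q,w,A,W,T,L$, and set
$$t=q/p=wA/p^2,\qquad \chi=w^2/(np^2).$$
Eq. (6) gives $L>0$ and $(1-t)pT=W(w+A)$, so $t<1$. By (8), $pS_{n+1}\le AC_{n+1}$. Hence
$$\frac Tp\le n+\frac{C_{n+1}}w=\frac{W+n(w+A)}w\le\frac{(n+1)W(w+A)}{w^2}.$$
It follows that $\chi\le(1+1/n)(1-t)$.

Next, (6) gives $pC_n+AS_n=pL/w$, and (8) gives $pS_n-AC_n=A^2+p^2-D_{n+1}/n\le L/n$. Therefore
$$p_{n-1}C_n+A_{n-1}S_n=\frac{pL}w+\frac{w(pS_n-AC_n)}{(n-1)p}\le\frac{pL}w\Big(1+\frac\chi{n-1}\Big).$$
Also $p_{n-1}=p(1-\frac t{n-1})>0$, and $L_{n-1}\ge\frac{n-2}{n-1}L$ by (7). Insert these bounds and $w_{n-1}\le\frac{n-3}{n-1}w$ into (10):
$$S_{n-1}\mu_{n-1}\ge\frac{pL}{(n-1)^2}\big[n-1-(n-2)t-(n-3)\chi\big].$$
The bracket is at least $1$, because $(n-3)\chi\le(n-2)(1-t)$. ∎

### A.1 Proof of Theorem 3.2

**Upper bound.** Fix $\tau$. Let $\lambda_{nj}=p_nq_j-A_nw_j$ and
$$a_n=\sum_{j=2}^nw_j\theta_j,\qquad b_n=\sum_{j=2}^nq_j\theta_j,\qquad z_n=p_nb_n-A_na_n=\sum_{j=2}^n\lambda_{nj}\theta_j.$$
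By Lemma A.3, $\lambda_{nj}\ge\mu_j\ge0$ for $2\le j\le n<N$, and $\lambda_{Nj}=p_Nq_j\ge0$ for $2\le j<N$. Direct summation and (6) give
$$\sum_{j=2}^n\lambda_{nj}=L_n-p_nT_1,\qquad \sum_{n=j}^N\lambda_{nj}=q_jS_j-w_j(1-C_j)=L_j-w_j.\tag{13}$$

Define the potential
$$\psi_n(x)=\tfrac{nL_n}2\|x\|^2-n\langle z_n,x\rangle+\tfrac12\big(\|a_n\|^2+\|b_n\|^2\big).$$
For $2\le n<N$, its minimizer $z_n/L_n$ is a convex combination of $0,\theta_2,\dots,\theta_n$. Projection onto $\mathcal X$ therefore cannot increase $\psi_n$. The point $\theta_{N+1}$ is not averaged, so we define it without projection. For $2\le n\le N$ we obtain
$$\mathbb E\psi_n(\theta_{n+1})\le\mathbb E\big[\psi_n(\theta_n)-\langle\theta_n+s_n,L_n\theta_n-z_n\rangle\big]+\frac{L_n}{2n}.\tag{14}$$

The definitions give
$$(n-1)z_n=(n-1)z_{n-1}+q_nb_{n-1}+w_na_{n-1}+(n-1)\mu_n\theta_n.$$
Expanding with this identity and (7) yields
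$$\psi_n(\theta_n)-\langle\theta_n,L_n\theta_n-z_n\rangle=\psi_{n-1}(\theta_n).$$
By (13), $L_n\theta_n-z_n=p_nT_1\theta_n+\sum_{2\le j<n}\lambda_{nj}(\theta_n-\theta_j)$. Convexity of $h$ thus gives
$$\langle s_n,L_n\theta_n-z_n\rangle\ge L_nh(\theta_n)-\sum_{j=2}^n\lambda_{nj}h(\theta_j).\tag{15}$$
Summing (14) and using (13),
$$\mathbb E\psi_N(\theta_{N+1})+\sum_jw_j\mathbb Eh(\theta_j)\le\mathbb E\psi_1(\theta_2)+R_\tau.\tag{16}$$

At the start, $\psi_1=\frac{L_1}2\|\cdot\|^2$ and $L_1=q_2(q_2-2p_2)$ by (7). Eq. (6) gives $q_2=p_2(1+p_2/S_2)\le2p_2$, so $\psi_1\le0$. At the end,
$$\psi_N(x)=\tfrac12\|Np_Nx-b_N\|^2+\tfrac12\|\bar\theta^w\|^2.$$
Jensen's inequality for $h$ now gives $\mathbb Ef(\bar\theta^w)\le R_\tau$.

**A family of instances.** Take any $\sigma_j,k_j\ge0$, for $2\le j<N$, with $(N-1-j)k_j\le1$. Let $e_2,\dots,e_{N-1}$ be the coordinate vectors. Put $s_1=0$, $\sigma_N=0$ and
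$$s_n=\sum_{2\le j<n}\sigma_jk_je_j-\sigma_ne_n\quad(2\le n\le N),\qquad h(x)=\max_{1\le n\le N}\langle s_n,x\rangle.$$
Starting at $\theta_1=0$ and using $g_n=\theta_n+s_n$ gives $n\theta_{n+1}=(n-1)\theta_n-s_n$. Hence
$$\theta_n=\sum_{2\le j<n}\sigma_j\frac{1-(n-1-j)k_j}{n-1}\,e_j.\tag{17}$$
For $n\le N$ these points lie in the nonnegative orthant, where $h=\langle s_N,\cdot\rangle$. Thus $\langle s_n,\theta_j\rangle=h(\theta_j)$ for $j\le n$. In particular $s_n\in\partial h(\theta_n)$, so this is a subgradient run on $f=h+\frac12\|\cdot\|^2$.

We have $g_1=0$ and $\|g_n\|^2=Y_n+\sigma_n^2$, where $Y_n=(n-1)^{-2}\sum_{2\le j<n}\sigma_j^2(1+jk_j)^2$. Equivalently,
$$Y_2=0,\qquad Y_{n+1}=(1-1/n)^2Y_n+(1/n+k_n)^2\sigma_n^2.\tag{18}$$

**Choice of $\tau$.** Use the $k_j$ obtained from (1), as Lemma A.3 permits, and set $\sigma_n^2=1-Y_n$ for $n<N$. We claim
$$0\le Y_{n+1}\le\nu_n:=\frac1n+\frac1{N'-n}\le\frac23\qquad(2\le n\le N-2).$$
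This is clear for $n=2$. For $n\ge3$, the bound $(1-1/n)^2Y_n+\nu_n^2(1-Y_n)$ is affine in $Y_n\in[0,\nu_{n-1}]$. At $0$ it is at most $\nu_n$. At $\nu_{n-1}$, writing $r=N'-n$, it is at most
$$\frac{(n-1)N'}{n^2(r+1)}+\frac{N'^2}{n^2r(r+1)}=\frac{N'}{nr}=\nu_n.$$
This proves the claim.

Now $(N-1)^2Y_N=(N-2)^2Y_{N-1}+\tau^2(1-Y_{N-1})$. Hence $Y_N\le1$ at $\tau=N-1$. Since $Y_{N-1}\le2/3$, we have $Y_N\ge1$ at $\tau=N+1$. By continuity, some $\tau$ gives $Y_N=1$. For this $\tau$, $\|g_n\|=1$ for all $2\le n\le N$.

**Equality.** On this instance, (14), (15) and Jensen's inequality are equalities, and $\theta_2=0$. Telescoping the update gives
$$Np_N\theta_{N+1}-b_N=-\sum_{n=2}^Np_ns_n=\sum_j\sigma_j(p_j-k_jS_{j+1})e_j=0.$$
So (16) reads $f(\bar\theta^w)=R_\tau$. The upper bound holds for every $\tau$, which proves (2).

**Proof of (3).** The sequence $w_j/(j-1)$ is nondecreasing. Chebyshev's sum inequality gives
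$$A_n\le\frac2N\sum_{j>n}w_j,\qquad 1-C_{n+1}=\sum_{j>n}\frac{(j-n-1)w_j}{j-1}\ge\frac{N-n-1}2A_n.\tag{19}$$
For $2\le n\le N-2$, let $Q=1-C_{n+1}^2$ and $\varphi_n=A_n^2/Q$. By (8) and Lemma A.3,
$$p_n^2=\frac{(A_nC_{n+1}-D_{n+1}/n)^2}{Q+D_{n+1}},\qquad 0\le D_{n+1}/n\le A_nC_{n+1}.$$
Using $\frac{(a-b)^2}{Q+D}\ge\frac{a^2}Q-\frac{2ab}Q-\frac{a^2D}{Q^2}$ for $a,b,D\ge0$, then (8) and (19), we find
$$0\le\varphi_n-\frac{L_n}n\le D_{n+1}\Big(\frac1n+\frac{A_nC_{n+1}}Q\Big)^2\le\frac{D_{n+1}}{n^2}\cdot\frac{(N-1)^2}{(N-n-1)^2}.\tag{20}$$

Put $\delta_j=N^{-1}\min\{w_N,1/(N-j+1)\}$. By (19), $\varphi_j=O(\delta_j)$. Together with $L_{N-1},L_N=O(w_N)$, this gives $L_j/j=O(\delta_j)$ for $2\le j\le N$. By (9), $D_{n+1}/n^2=\sum_{j>n}L_j/(j(j-1)^2)$. Summing (20) and exchanging the sums bounds the total by
$$O\Big(\sum_j\delta_j\Big(\frac1j+\frac1{N-j+1}\Big)\Big)=O\Big(\frac{w_N\log(e/w_N)}N\Big),$$
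where we used $w_N\ge1/N$. The remaining terms $L_j/(2j)$, for $j=N-1,N$, are $O(w_N/N)$. ∎

### A.2 Proof of Theorem 3.3

**Upper bound.** Monotonicity gives $w_nB_n/B_N\le\tilde w_n\le w_n$. Hence $\rho\ge1/3$ by Chebyshev's sum inequality. Since $w_n\le1/(N-n+1)$ and $1-B_n/B_N\le2(N-n)/(N-1)$, we also have $w_n-\tilde w_n\le3/N$. By convexity,
$$\mathbb Ef(\bar\theta^w)\le\rho\,\mathcal E(u)+\sum_n(w_n-\tilde w_n)\mathbb Ef(\theta_n).\tag{21}$$
Lemma A.1 with $\alpha_n=\min\{w_n,3/N\}$ bounds the last sum by $\frac12\sum_nw_n/n+O(1/N)$.

Let $V_r=w_{N-r+1}+\dots+w_N$ and $U_r=V_1+\dots+V_r$. Concavity of $V$ gives $U_{r-1}\ge(r-1)V_r/2$. Compute $A_n,C_n$ from $u$. We claim that, for $r=N-n\in[2,N-2]$,
$$\frac{2N\rho A_n^2}{1-C_{n+1}^2}=\frac{V_r^2}{U_{r-1}}+O(1/N).\tag{22}$$
For $r>N/2$, both fractions are $O(1/N)$, the first by (19). For $r\le N/2$, the bounds on $\tilde w$ show that each of
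$$\frac{N\rho A_n}{V_r},\qquad \frac{N\rho(1-C_{n+1})}{U_{r-1}},\qquad \frac{1+C_{n+1}}2$$
equals $e^{O(r/N)}$. Since $V_r^2/U_{r-1}\le2/(r-1)$, the claim follows.

Next,
$$\frac{V_r^2}{U_{r-1}}-\frac{V_r}{r-1}\le\frac2{(r-1)^2}\sum_{i\le r}(i-1)w_{N-i+1},$$
and the right side sums over $r\ge2$ to at most $4$. Eqs. (3) and (22) therefore give
$$4N\rho\,\mathcal E(u)\le\sum_{r=2}^{N-2}\frac{V_r}{r-1}+O(1)\le\sum_nw_n\log\frac N{N-n+1}+O(1).$$

**An initial phase.** Let $M\le N/2$ be even, and take an instance (17) with $\sigma_j=0$ for $j\le M$. For each odd $j<M$, add a new coordinate $x'_j$ with unit vector $e'_j$, and add $\frac j{j+1}|x'_j|$ to $h$.

At each odd time $j<M$, the iterate is $0$, and we use the subgradient $-\frac j{j+1}e'_j$. The next iterate is $e'_j/(j+1)$. There $e'_j$ is a subgradient of $f$, and it returns the iterate to $0$. After time $M$, use zero subgradients in the new coordinates. The two phases use disjoint times and coordinates, so the gradient bound is preserved. The initial phase adds at least
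$$\sum_{n\le M,\ n\text{ even}}w_n\frac{n-1}{n^2}\tag{23}$$
to $f(\bar\theta^w)$.

**Lower bound.** Take $M=2\lfloor N/4\rfloor\ge50$. For nondecreasing $w$ we have $w_M=O(1/N)$. Pairing consecutive indices shows that (23) is at least $\frac12\sum_{n\le N}w_n/n-O(1/N)$.

For $M<j<N$, set $k_j=1/(2(N-j))$ and $\sigma_j^2=1-Y_j$. By (18), inductively for $n\le N$,
$$Y_n\le\frac2M+\frac12\sum_{r\ge N-n+1}r^{-2}<1.$$
So the instance is valid, and $\sigma_j^2\ge1-O(1/(N-j))$. By (17),
$$\langle s_N,\theta_n\rangle\ge\frac1N\sum_{r=N-n+1}^{N-M-1}\frac{1-O(1/r)}{4r}\ge\frac1{4N}\log\frac N{N-n+1}-O(1/N).$$
Averaging and adding (23) gives $f(\bar\theta^w)\ge\Lambda(w)-O(1/N)$. The instance does not depend on $w$. ∎

### A.3 Proof of Theorem 3.4

Write $w=w^\gamma$ and $m=1/(1-\gamma)$.

**Part (a).** The ratio $w_n/B_n$ is nondecreasing for $n\ge2m$, so $\tilde w_n=w_n$ there. For $n\le2m$ we have $w_n=w_1(1+O(n/m))$, because $\gamma^{-m}\le4$. In particular, $1-\rho=O(Nw_1)$. Apply (21) and Lemma A.1 with $\alpha_n=w_n$ and $M=\min\{N,\lfloor2m\rfloor\}$:
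$$\mathcal E(w)\le\rho\,\mathcal E(u)+\tfrac{w_1}2\log N+O(w_1).$$

For the lower bound, take the extremal instance for $u$. By (17) and (19), the $j$th coordinate of $\bar\theta^u$ is $\sigma_j\xi_j$ with $0\le\xi_j\le A_j\le2/N$. Thus
$$\mathcal E(u)=\sum_j\sigma_j^2\big(k_j\xi_j+\xi_j^2/2\big).$$
Let $M\ge0$ be the largest even integer at most $\varepsilon N/2$. Set $\sigma_j=0$ for $j\le M$, which only reduces the gradient norms, and insert the initial phase. Each deleted term is $O(N^{-2})$ by Lemma A.3. Since $w\ge\rho u$, the surviving coordinates contribute at least
$$\sum_{j>M}\sigma_j^2\big(\rho k_j\xi_j+\rho^2\xi_j^2/2\big)\ge\rho\,\mathcal E(u)-O\Big(\frac M{N^2}+\frac{1-\rho}N\Big)=\rho\,\mathcal E(u)-O(w_1).$$
By (23), the initial phase contributes at least
$$\tfrac{w_1}2\log(M+2)-O(w_1)\ge\tfrac{w_1}2\log(\varepsilon N)-O(w_1).$$
Multiplying by $N$ proves (a).

**Part (b).** We evaluate $\Lambda(w)$. The sequence $w_n$ is convex and $w_{\lfloor N/2\rfloor}=O(1/N)$. So $w_n-w_1=O(n/N^2)$ for $n\le N/2$, and
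$$\sum_nw_n/n=w_1\log N+O(1/N).$$
Let $J=\sum_iw_{N-i+1}\log(N/i)\ge0$. The mean of $i$ under these weights is at most $m$, so $J\ge\log c$ by Jensen's inequality. Conversely,
$$J\le\log(Nw_N)+\sum_{i\le1/w_N}w_N\log\frac1{iw_N}\le\log(Nw_N)+1,$$
and $Nw_N\le c/(1-e^{-c})\le1+c$. Hence $J=\log(1+c)+O(1)$, and Thm. 3.3 gives (b).

**Part (c).** Here $\varepsilon\to0$, $\rho\to1$ and $u_N\to0$. By (a) and (3), it suffices to show that the left sides of (22) sum to $\log c+4\kappa+o(1)$.

The mass of $u$ concentrates where $j/N\to1$. So if $n/N\to t\in(0,1)$, then
$$NA_n\to1,\qquad C_{n+1}\to t,\qquad V_r\to1,\qquad U_{r-1}/N\to1-t.$$
The error term in (22), multiplied by $N$, is therefore bounded and tends to $\frac2{1-t^2}-\frac1{1-t}=\frac1{1+t}$. By bounded convergence, these errors sum to $\log2+o(1)$.

For the main terms,
$$(1-\gamma^N)\frac{V_r^2}{U_{r-1}}=\frac{(1-\gamma^r)^2}{r-m(1-\gamma^r)}=\frac1{r+m}+O\Big(\frac m{(r+m)^2}\Big).$$
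Indeed, for $r\le2m$ the middle expression is at most $2(1-\gamma^r)/(r-1)\le4/m$. For $r>2m$ it equals $r^{-1}(1+O(m/r))$. Dominated convergence with $s=r/m$ shows that these remainders sum to the integral defining $\kappa$, up to $o(1)$. Finally, $\sum_{r=2}^{N-2}(r+m)^{-1}=\log c+o(1)$ and $\gamma^N\log c\to0$. ∎

### A.4 Proof of Theorem 3.5

**Part (a).** If $c\le\ell-\log\ell$, then $\varepsilon\ge\gamma^{N-1}\ge e^{-c}/2$ for large $N$. Thm. 3.4(b) then gives $N\mathcal E(w^\gamma)\ge\ell/4-O(1)$. If $c\ge\ell^2$, it gives $N\mathcal E(w^\gamma)\ge\frac12\log\ell-O(1)$.

Between these ranges, Thm. 3.4(c) holds along every sequence, hence uniformly. It gives
$$N\mathcal E(w^\gamma)\ge\tfrac14\log c+\kappa+o(1)\ge\tfrac14\log\ell+\kappa+o(1).$$
Equality up to $o(1)$ forces $c\sim\ell$. For $c=\ell+2\log\ell$ we have $\varepsilon\log N=O(1/\ell)$, so equality holds.

**Part (b).** By (a) and Thm. 3.3, $N\Lambda(w^\gamma)\ge\frac14\log\ell-O(1)$ for every $\gamma$. Convex combinations of the $w^\gamma$ are nondecreasing, and $\Lambda$ is linear. The single instance of Thm. 3.3 proves the claim.

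**Part (c).** Let $\gamma_1=1-1/N$, $\gamma_2=1-2/N$ and $w_n\propto\gamma_2^{1-n}-\gamma_1^{1-n}$. This probability vector is an affine combination of $w^{\gamma_1}$ and $w^{\gamma_2}$, with a negative coefficient on $w^{\gamma_1}$. The unnormalized sequence is increasing and of order $(n-1)/N$. Hence $w_n=O(n/N^2)$ and $\Lambda(w)=O(1/N)$. Thm. 3.3 completes the proof. ∎
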